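# A Short Convergence Proof for the Penalized Proximal Gradient Method in Partially Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the asynchronous penalized proximal gradient (Asyn-PPG) algorithm of Wang and Hu for strongly convex composite problems with linear coupling constraints. We give a short, self-contained proof of their main theorem: after $K$ time slots, the objective error and the constraint violation are both $\mathcal O(1/K)$. The constants are unchanged, and one hypothesis is dropped. Within a slot, each agent runs the ordinary proximal gradient method on its part of one fixed Lagrangian. This Lagrangian therefore decreases, and the whole slot is summarized by two classical inequalities. Maximizing a quadratic over the multiplier then links each slot to the next. No potential function or auxiliary multiplier has to be followed through the asynchronous updates.

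**Index Terms.** Asynchronous optimization, communication delay, quadratic penalty, proximal gradient method, convergence rate.

## I. Introduction

### A. Background and Motivation

Many tasks in networks, from generator dispatch to regression on distributed data, ask a group of agents to minimize a sum of private costs under shared linear constraints. For such tasks, Wang and Hu [1], [2] proposed Asyn-PPG. It is a quadratic penalty method that divides time into slots and tolerates two kinds of asynchrony.

1. *Uneven activations:* in each slot, the agents update at different instants and different numbers of times.
2. *Stale messages:* the constraint residual is refreshed only once per slot, from a delayed state.

Their main result [1, Theorem 1] gives explicit $\mathcal O(1/K)$ bounds at the slot boundaries. Its proof carries a weighted potential, with weights particular to each agent, through every update. We show that this can be avoided by treating the local computation and the growth of the penalty separately. Equation numbers and comparisons of proofs refer to the arXiv text [1].

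### B. Literature Review

The closest predecessor of [1] is the synchronous method of Li, Fang and Lin [3], whose analysis also allows inexact proximal steps. The proof in [1] extends theirs to asynchronous networks, and we know of no other approach to the asynchronous theorem. Our potential at the slot boundaries is the one in [1], [3], and we extract the final error bounds from it as they do. The difference lies in how the potential is bounded.

The individual tools we use are known. Combining descent with a telescoping sum to control the last proximal gradient iterate is classical [4], [5, Ch. 10]. Writing a quadratic penalty as a maximum over multipliers is Nesterov's smoothing [6]. It is used with a growing penalty by Tran-Dinh, Fercoq and Cevher [7], and related penalty potentials appear in Tran-Dinh [8] and Malitsky [9]. These works treat synchronous schemes with extrapolation or averaging. Absorbing a delay error into earlier squared steps is standard in asynchronous optimization [10], [11], and is also done in [1].

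This paper contributes the following.

- We reduce an entire asynchronous slot to two inequalities for the ordinary proximal gradient method (Lemma 1). This replaces the update-by-update potential estimate [1, Lemma 3], which is the longest part of the original proof.
- We deduce the theorem from these inequalities by one completion of a square and one delay estimate. No convergence result is quoted from [1] or elsewhere.
- We obtain exactly the constants of [1], without its condition linking the step-sizes of different agents.

Section II fixes notation, and Sections III and IV recall the model and the algorithm. Section V states the results, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\{1,2,\dots\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. A function is $L$-smooth if its gradient is $L$-Lipschitz.

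### B. Proximal Mapping

For a closed proper convex function $\psi$ and $\eta>0$, let
$$
\operatorname{prox}^{\eta}_{\psi}(u)=\arg\min_v\Big\{\psi(v)+\frac1{2\eta}\|v-u\|^2\Big\}. \tag{1}
$$
We use the elementary fact that a minimizer $\bar z$ of a $\kappa$-strongly convex function $q$ satisfies
$$
q(\bar z)+\frac\kappa2\|z-\bar z\|^2\le q(z)\qquad\text{for all }z. \tag{2}
$$

## III. Problem Formulation and Network Modeling

The setting and the numbering of the assumptions follow [1].

### A. The Optimization Problem

Agent $i\in\mathcal V=\{1,\dots,N\}$ controls the block $x_i\in\mathbb R^M$ of $x$. With $A=(A_1,\dots,A_N)\in\mathbb R^{B\times NM}$, the problem is
$$
\textbf{(P1)}:\qquad \min_x\ F(x)=\sum_{i\in\mathcal V}\big(f_i(x_i)+h_i(x_i)\big)\quad\text{subject to}\quad Ax=0 .
$$

**Assumption 1** (Connectivity). The communication graph is undirected and complete.

**Assumption 2** (Convexity). Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex with $\mu_i>0$. Each $h_i$ is proper, convex and, as (1) requires, closed.

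**Assumption 3** (Constraint Qualification). The relative interior of $\operatorname{dom}F$ contains a feasible point.

### B. Characterization of Optimal Solution

Let $\mathcal L(x,\lambda)=F(x)+\langle\lambda,Ax\rangle$. Fix any saddle point $(x^*,\lambda^*)$ of $\mathcal L$, and put $F^*=F(x^*)$. Assumption 3 serves only to ensure that such a point exists. Since $Ax^*=0$,
$$
\mathcal L(x^*,\lambda)=F^*\le\mathcal L(x,\lambda^*)\qquad\text{for all }x,\lambda. \tag{3}
$$

### C. Slot-based Asynchronous Network

Time is discrete, and slot $m\in\mathbb N$ is the interval $[t_m,t_{m+1})$.

**Assumption 4** (Uniform Slot Width). Every slot consists of $H\in\mathbb N_+$ instants.

**Assumption 5** (Frequent Update). Agent $i$ acts at $P_{i,m}\in\{1,\dots,H\}$ instants of slot $m$.

**Assumption 6** (Information Exchange). During slot $m$, an agent knows its own current state and the vector $x^{\mathrm d}(t_m)=x(\tau(t_m))$ received at time $t_m$.

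**Assumption 7** (Bounded Delay). For some $D\in\mathbb N_+$ with $D\le H$, all delays satisfy $0\le t_m-\tau(t_m)\le D$.

The action instants of agent $i$ in slot $m$ are $t_m^{(1)}<\dots<t_m^{(P_{i,m})}$, with the dependence on $i$ suppressed. Its last action before the slot is at $t_m^{(0)}$, and its first action after the slot is at $t_m^{(P_{i,m}+1)}$. We abbreviate $x^m=x(t_m)$.

## IV. Asynchronous Penalized Proximal Gradient Algorithm

Fix $\beta>0$. Agent $i$ has positive parameters $\alpha_i,\theta_i,\eta_i$, which are set at its action instants and held constant in between. Their values at $t_m-1$ are therefore those at $t_m^{(0)}$.

**Algorithm 1** (Asyn-PPG [1]). The states up to time $t_1$ are given as history. At each of its action instants $t$ in a slot $m\ge1$, agent $i$ computes
$$
x_i(t+1)=\operatorname{prox}_{h_i}^{\eta_i(t)}\Big(x_i(t)-\eta_i(t)\Big[\nabla f_i(x_i(t))+\frac{\beta A_i^\top Ax^{\mathrm d}(t_m)}{\alpha_i(t_{m+1}-1)}\Big]\Big). \tag{4}
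$$
Whenever agent $i$ does not act, including in slot $0$, we have $x_i(t+1)=x_i(t)$.

The total squared movement in slot $m\in\mathbb N$ is
$$
S_m=\sum_{t=t_m}^{t_{m+1}-1}\|x(t+1)-x(t)\|^2=\sum_{i\in\mathcal V}\sum_{n=1}^{P_{i,m}}\big\|x_i(t_m^{(n+1)})-x_i(t_m^{(n)})\big\|^2 . \tag{5}
$$

## V. Main Result

### A. Determination of Parameters

The conditions below are imposed for all $i\in\mathcal V$, $m\in\mathbb N_+$ and $1\le n\le P_{i,m}$. The penalty rules [1, (16), (21), (22)] are
$$
\frac{1-\theta_i(t_m^{(n)})}{\alpha_i(t_m^{(n)})}=\frac1{\alpha_i(t_m^{(n-1)})},\qquad
\alpha_1(t_1-1)=\dots=\alpha_N(t_1-1),\qquad
\frac{\theta_i(t_m^{(n)})}{\alpha_i(t_m^{(n)})}=\frac1{P_{i,m}}. \tag{6}
$$
Thus $1/\alpha_i$ grows by $1/P_{i,m}$ per action, and hence by $1$ per slot. All agents therefore share the value
$$
a_m:=\frac1{\alpha_i(t_m-1)}=a_1+m-1 . \tag{7}
$$
Consequently, the penalty term in (4) equals $A_i^\top p_m$, where
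$$
p_m=\beta a_{m+1}Ax^{\mathrm d}(t_m) \tag{8}
$$
is the same for all agents throughout slot $m$.

For the step-sizes, define
$$
\xi_i=\frac{\theta_i}{\alpha_i\eta_i},\qquad \Pi=\frac{a_1+2}{a_1+1/H}>1,\qquad c_m=(H+D)\beta\Pi\|A\|^2a_{m+2}\quad(m\in\mathbb N). \tag{9}
$$
By (6), $P_{i,m}\,\xi_i(t_m^{(n)})=1/\eta_i(t_m^{(n)})$. The step-size condition is
$$
L_i+2c_m\ \le\ \frac1{\eta_i(t_m^{(n)})}\ \le\ \mu_i+P_{i,m}\,\xi_i(t_m^{(n-1)}). \tag{10}
$$
The left inequality is [1, (30)]. The right one is [1, (17)] multiplied by $P_{i,m}$.

### B. Convergence Analysis

We need one lemma. It concerns the ordinary proximal gradient method, with no constraint, penalty or delay.

**Lemma 1.** *Let $G=\varphi+\psi$, where $\varphi$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is closed, proper and convex. Let $y_0\in\operatorname{dom}\psi$ and*
$$
y_n=\operatorname{prox}_\psi^{\eta_n}\big(y_{n-1}-\eta_n\nabla\varphi(y_{n-1})\big),\qquad n=1,\dots,P.
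$$
*Suppose that $c\ge0$ and $\xi_0,\dots,\xi_P>0$ satisfy*
$$
L+2c\le\frac1{\eta_n}=P\xi_n\le\mu+P\xi_{n-1},\qquad n=1,\dots,P. \tag{11}
$$
*Put $s=\sum_{n=1}^P\|y_n-y_{n-1}\|^2$. Then, for every $z$,*
$$
G(y_P)+cs\le G(y_0), \tag{12}
$$
$$
G(y_P)+\frac{cs}{P}+\frac{\xi_P}2\|y_P-z\|^2\le G(z)+\frac{\xi_0}2\|y_0-z\|^2. \tag{13}
$$

*Proof.* Given in Appendix A.

To state the main theorem, let
$$
R_m=\frac12\sum_{i\in\mathcal V}\xi_i(t_m-1)\,\|x_i^m-x_i^*\|^2 . \tag{14}
$$

**Theorem 1** (cf. [1, Theorem 1]). *Let Assumptions 1–7, (6) and (10) hold. For every $K\in\mathbb N_+$ and every saddle point $(x^*,\lambda^*)$, Algorithm 1 satisfies*
$$
|F(x(t_{K+1}))-F^*|\le\frac{\Delta_1+\Delta_2\|\lambda^*\|}{a_{K+1}}, \tag{15}
$$
$$
\|Ax(t_{K+1})\|\le\frac{\Delta_2}{a_{K+1}}, \tag{16}
$$
*where $a_{K+1}=a_1+K$ and*
$$
\Delta_1=a_1\big(\mathcal L(x^1,\lambda^*)-F^*\big)+\frac{\|\beta a_1Ax^1-\lambda^*\|^2}{2\beta}+R_1+D\beta\|A\|^2a_2^2S_0, \tag{17}
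$$
$$
\Delta_2=\frac{\sqrt{2\beta\Delta_1}+\|\lambda^*\|}{\beta}. \tag{18}
$$

*Proof.* Given in Appendix B.

**Remark 1.** Wang and Hu also assume [1, (26)], which gives the numbers $\xi_i(t_m-1)$ a common value $\Xi_m$. In that case $R_1=\frac{\Xi_1}2\|x^1-x^*\|^2$. By (5) and (7), formulas (15)–(18) are then exactly [1, (31)–(34)].

**Remark 2.** The proof in [1] mixes two inequalities with weights $\theta_i$ and $1-\theta_i$ at every update. It rescales the result by $1/\alpha_i$ and telescopes a separate multiplier sequence for each agent. These operations are unnecessary because, with $p_m$ fixed, each agent's part of $\mathcal L(\cdot,p_m)$ is nonincreasing during the slot. Its last value is thus at most the average of its values after each update. In our proof, the growing weight $a_m$ enters only after this averaging and after summing over the agents.

The explicit step-size rule of [1] is a special case.

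**Theorem 2** (cf. [1, Theorem 2]). *Let Assumptions 1–7 and (6) hold, and let $A\ne0$. Choose numbers $Q_m\ge\max_jL_j$ for $m\in\mathbb N$, and set*
$$
\frac1{\eta_i(t_m^{(n)})}=P_{i,m}(Q_m+2c_m),
$$
*with the corresponding initialization $\xi_i(t_1-1)=Q_0+2c_0$. With $\mu_{\min}=\min_j\mu_j$, suppose that*
$$
0<\beta\le\frac{\mu_{\min}/H-\sup_{k\ge1}(Q_k-Q_{k-1})}{2(H+D)\Pi\|A\|^2}. \tag{19}
$$
*Then (15) and (16) hold, so both errors are $\mathcal O(1/K)$. If $\epsilon>0$ and $K\ge1/\epsilon-a_1$, they are at most $\epsilon(\Delta_1+\Delta_2\|\lambda^*\|)$ and $\epsilon\Delta_2$, respectively.*

*Proof.* Given in Appendix C.

**Remark 3.** Appendix B uses the update (4) only through the two slot inequalities (23) and (24). The same bounds therefore hold for any local procedure that satisfies them. The delay estimate there can also be applied block by block. Hence the blocks of $x^{\mathrm d}(t_m)$ may have different delays, each at most $D$, provided that all agents use the same vector.

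## VI. Conclusion

One slot of Asyn-PPG consists of ordinary proximal gradient steps on a Lagrangian with a fixed multiplier. That multiplier maximizes a concave quadratic up to an error caused by the agents' movement, and the descent of the Lagrangian pays for this error. These two facts give the convergence theorem of Wang and Hu with its original constants.

## Appendix

### A. Proof of Lemma 1

By (1), $y_n$ minimizes the $P\xi_n$-strongly convex function
$$
q(z)=\varphi(y_{n-1})+\langle\nabla\varphi(y_{n-1}),z-y_{n-1}\rangle+\psi(z)+\frac1{2\eta_n}\|z-y_{n-1}\|^2 .
$$
The smoothness and strong convexity of $\varphi$, together with (11), give
$$
G(z)+c\|z-y_{n-1}\|^2\le q(z)\le G(z)+\frac{P\xi_{n-1}}2\|z-y_{n-1}\|^2 .
$$
Hence, by (2),
$$
G(y_n)+c\|y_n-y_{n-1}\|^2+\frac{P\xi_n}2\|y_n-z\|^2\le G(z)+\frac{P\xi_{n-1}}2\|y_{n-1}-z\|^2 . \tag{20}
$$
Taking $z=y_{n-1}$ yields $G(y_n)+c\|y_n-y_{n-1}\|^2\le G(y_{n-1})$. This sums to (12) and shows that $G(y_P)\le G(y_n)$ for all $n$. Now fix $z$, replace $G(y_n)$ by $G(y_P)$ in (20), and average over $n=1,\dots,P$. The distances to $z$ telescope, leaving (13). ∎

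### B. Proof of Theorem 1

We may assume $F(x^1)<\infty$, since otherwise $\Delta_1=\infty$. Put $b_m=\beta\|A\|^2a_m^2$ and
$$
\Phi_m(\lambda)=a_m\big(\mathcal L(x^m,\lambda)-F^*\big)+R_m+\frac{\|\lambda^*\|^2-\|\lambda\|^2}{2\beta},\qquad E_m=\max_\lambda\Phi_m(\lambda). \tag{21}
$$
Completing the square in $\lambda$ gives
$$
E_m=\Phi_m(\lambda)+\frac1{2\beta}\|\beta a_mAx^m-\lambda\|^2\qquad\text{for every }\lambda. \tag{22}
$$

*Step 1: descent at the fixed multiplier.* Let $m\ge1$. Apply Lemma 1 to the $P_{i,m}\le H$ updates of agent $i$ in slot $m$, with
$$
\varphi=f_i+\langle p_m,A_i\,\cdot\,\rangle,\qquad\psi=h_i,\qquad c=c_m,\qquad\xi_n=\xi_i(t_m^{(n)}),\qquad z=x_i^* .
$$
Condition (11) is then (10). Summing (12) and (13) over the agents, and using $\mathcal L(x^*,p_m)=F^*$, we get
$$
\mathcal L(x^{m+1},p_m)+c_mS_m\le\mathcal L(x^m,p_m), \tag{23}
$$
$$
\mathcal L(x^{m+1},p_m)+\frac{c_mS_m}H+R_{m+1}\le F^*+R_m . \tag{24}
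$$
By (9), $\Pi(a_m+1/H)=a_1+2+\Pi(m-1)\ge a_{m+2}$, so $(a_m+1/H)c_m\ge(H+D)b_{m+2}$. Adding $a_m$ times (23) to (24), and using $a_{m+1}=a_m+1$, therefore gives
$$
\Phi_{m+1}(p_m)+(H+D)b_{m+2}S_m\le\Phi_m(p_m)\le E_m . \tag{25}
$$

*Step 2: the fixed multiplier nearly maximizes $\Phi_{m+1}$.* The vector $x^{m+1}-x^m$ is the sum of the $H$ increments of slot $m$. Since $D\le H$, the vector $x^m-x^{\mathrm d}(t_m)$ is a sum of at most $D$ increments of slot $m-1$. By the Cauchy–Schwarz inequality,
$$
\|x^{m+1}-x^{\mathrm d}(t_m)\|^2\le2HS_m+2DS_{m-1}.
$$
Thus (22) and (8) yield
$$
E_{m+1}-\Phi_{m+1}(p_m)=\frac{\beta a_{m+1}^2}2\big\|A\big(x^{m+1}-x^{\mathrm d}(t_m)\big)\big\|^2\le b_{m+1}(HS_m+DS_{m-1}). \tag{26}
$$

*Step 3: the error bounds.* Adding (25) and (26), and using $b_{m+1}\le b_{m+2}$, we obtain
$$
E_{m+1}+Db_{m+2}S_m\le E_m+Db_{m+1}S_{m-1}.
$$
Hence $E_{K+1}\le E_1+Db_2S_0$, and the right side equals $\Delta_1$ by (22) with $\lambda=\lambda^*$. The same identity at $m=K+1$, with $R_{K+1}\ge0$ discarded, now gives
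$$
a_{K+1}\big(\mathcal L(x^{K+1},\lambda^*)-F^*\big)+\frac1{2\beta}\|\beta a_{K+1}Ax^{K+1}-\lambda^*\|^2\le\Delta_1 .
$$
Both terms are nonnegative, the first by (3), so each is at most $\Delta_1$. The bound on the second term gives $\beta a_{K+1}\|Ax^{K+1}\|\le\sqrt{2\beta\Delta_1}+\|\lambda^*\|$, which is (16). The bound on the first then gives
$$
|F(x^{K+1})-F^*|\le\big(\mathcal L(x^{K+1},\lambda^*)-F^*\big)+\|\lambda^*\|\,\|Ax^{K+1}\|\le\frac{\Delta_1+\Delta_2\|\lambda^*\|}{a_{K+1}},
$$
which is (15). ∎

### C. Proof of Theorem 2

The left inequality in (10) holds because $P_{i,m}\ge1$ and $Q_m\ge L_i$. At every action in slot $m$ we have $\xi_i=Q_m+2c_m$. The difference $\xi_i(t_m^{(n)})-\xi_i(t_m^{(n-1)})$ is therefore $0$ for $n\ge2$. For $n=1$ it equals
$$
Q_m-Q_{m-1}+2(H+D)\beta\Pi\|A\|^2,
$$
which is at most $\mu_{\min}/H\le\mu_i/P_{i,m}$ by (19). Multiplying by $P_{i,m}$ gives the right inequality in (10), so Theorem 1 applies. Finally, $K\ge1/\epsilon-a_1$ means $1/a_{K+1}\le\epsilon$. ∎
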